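# Which maps solve every quasi-variational inequality with a common feasible point?

Claude

*Autonomous unpublished manuscript*

**Abstract**
Several existence theorems for quasi-variational inequalities on unbounded sets assume that the constraint sets vary continuously and share a point. We characterize the continuous maps $F$ on a closed convex set $C\subset\mathbb R^n$ for which these assumptions always yield a solution. The only obstruction is a certain path from the common point to infinity. A second necessary and sufficient criterion covers constraint sets whose distance from a point obeys a prescribed bound. For continuous pseudomonotone $F$ on $\mathbb R^n$, we show that all such problems with a common point are solvable as soon as all ordinary variational inequalities for $F$ are. This happens exactly when $\langle F(x),x\rangle/\|F(x)\|\to\infty$ as $x$ tends to infinity outside the zero set of $F$. On a general $C$, the passage from ordinary to quasi-variational inequalities holds for all continuous pseudomonotone maps if and only if the relative boundary of $C$ contains no half-line.

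**Keywords** Quasi-variational inequalities · Pseudomonotone maps · Coercivity · Leray–Schauder alternative

**Mathematics Subject Classification** 47J20 · 49J40 · 47H05

## 1 Introduction and preliminaries

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, $F:C\to\mathbb R^n$ is continuous, and $P_D$ is the projection onto a closed convex set $D$. Call $K:C\rightrightarrows C$ *admissible* if its values are nonempty, closed and convex and $x\mapsto P_{K(x)}[z]$ is continuous on $C$ for each $z\in\mathbb R^n$. The problem $\mathrm{QVI}(F,K)$ asks for $x\in K(x)$ with

$$\langle F(x),z-x\rangle\ge0\quad\text{for all } z\in K(x).\tag{1.1}$$

For a constant map $K\equiv D$ this is the variational inequality $\mathrm{VI}(F,D)$.

The map $F$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. It is *strictly* pseudomonotone if the last quantity is then positive for $y\ne x$. It is *strongly* pseudomonotone with modulus $\gamma>0$ if that quantity is then at least $\gamma\|y-x\|^2$.

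For compact $C$, problem (1.1) is always solvable (see [2]). For unbounded $C$, Kočvara and Outrata [13] obtained a solution when $F$ is continuously differentiable and strongly monotone and the sets $K(x)$ have a common point. Nguyen relaxed the monotonicity assumption.

**Theorem 1.1** [15] *Let $F$ be Lipschitz continuous and strongly pseudomonotone on $C$. Then $\mathrm{QVI}(F,K)$ is solvable for every admissible $K$ with $\bigcap_{x\in C}K(x)\neq\emptyset$.*

In [13,15] the projections are assumed continuous on a neighbourhood of $C$. This makes no difference, since $K$ can be extended by $K\circ P_C$.

A condition that needs no monotonicity involves the relatively open sets

$$W(v)=\{x\in C:\langle F(x),x-v\rangle<0\},\qquad v\in C.$$

**Theorem 1.2** [8, Sect. 2.8] *Let $C=\mathbb R^n$, and let $K$ be admissible with $v\in K(x)$ for all $x$. Suppose that the boundary of some bounded open neighbourhood of $v$ contains no point $x\in W(v)$ with $x\in K(x)$. Then $\mathrm{QVI}(F,K)$ is solvable.*

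Further sufficient coercivity conditions for unbounded constraints appear in [1,3]. In [14,16] the common point is replaced by the requirement

$$\|P_{K(x)}[z]-P_{K(y)}[z]\|\le\ell\|x-y\|\quad\text{for all }x,y,z,\tag{1.2}$$

with $\ell$ small.

**Example 1.1** Let $C=\mathbb R^2$, $A=\{x:x_2\ge x_1^2\}$ and $F(x)=x-P_A[x]$. Let $u$ be a continuous unit vector field and put $K(x)=\{z:\langle z,u(x)\rangle=1\}$. The map $F$ is monotone, but it vanishes on the unbounded set $A$, so it is not strongly pseudomonotone. The lines $K(x)$ have no common point unless $u$ is constant. Nevertheless (1.1) is solvable for every $u$, as Example 2.1 will show.

We ask for which maps $F$ the conclusion of Theorem 1.1 holds, and how much of the common point assumption is needed. Theorems 2.1 and 2.2 give necessary and sufficient conditions for arbitrary continuous $F$.

An obvious necessary condition is that $\mathrm{VI}(F,D)$ be solvable for every nonempty closed convex $D\subset C$. Theorem 2.3 shows that it is also sufficient if $F$ is pseudomonotone and the relative boundary of $C$ contains no half-line, as when $C=\mathbb R^n$. The sets $K(x)$ then need only meet a fixed ball. By Theorem 2.4, sufficiency fails on every other $C$, even for monotone maps. Corollary 2.1 gives the optimal bounds on $\operatorname{dist}(0,K(x))$ in the settings of [13] and [15].

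The sufficiency halves of Theorems 2.1 and 2.2 refine the homotopy argument behind Theorem 1.2 and the method of exceptional families [11]. To our knowledge, their converses and Theorems 2.3 and 2.4 are new. The closest precedent for Theorem 2.3 is due to Ernst, Théra and Zălinescu [7]. Building on the continuous convex sets of Gale and Klee [9], they described the continuous convex functions on a reflexive space that attain their infimum on every nonempty closed convex set. Their description uses level sets, which have no counterpart when $F$ is not a gradient. For pseudomonotone problems on one fixed set, the relation between coercivity and solvability is studied in [4,5].

We shall use two elementary facts. The first is the contrapositive form of pseudomonotonicity:

$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle>0.\tag{1.3}$$

The second is the usual fixed point formulation of (1.1).

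**Lemma 1.1** *Let $K$ be admissible and suppose that $\mathrm{QVI}(F,K)$ has no solution. Then $y(x)=P_{K(x)}[x-F(x)]$ defines a continuous map $C\to C$ without fixed points, and*

$$\langle F(x),y(x)-x\rangle<0\quad\text{whenever }x\in K(x).\tag{1.4}$$

*Proof* Continuity follows from admissibility and the nonexpansiveness of projections. For $z\in K(x)$ we have $\langle y(x)-x+F(x),z-y(x)\rangle\ge0$, so a fixed point of $y$ would solve (1.1). If $x\in K(x)$, the choice $z=x$ gives $\langle F(x),y(x)-x\rangle\le-\|y(x)-x\|^2<0$. □

## 2 Main results

We begin with two topological lemmas and derive from them the criteria for continuous maps. We then turn to pseudomonotone maps and close with examples.

### 2.1 Escape paths

An *escape path from $v$* is a continuous map $p:[0,\infty)\to C$ with $p(0)=v$ and $\|p(t)\|\to\infty$ as $t\to\infty$.

The first lemma is a path version of the Leray–Schauder alternative. Its proof uses the classical cut-off argument of [10].

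**Lemma 2.1** *Let $H:[0,1]\times C\to C$ be continuous, with $H(0,\cdot)\equiv v$, and suppose that $H(1,\cdot)$ has no fixed point. Put*

$$\Sigma=\{x\in C: H(t,x)=x\text{ for some }t\in[0,1]\}.$$

*Then every relatively open set $U\subset C$ containing $\Sigma$ contains an escape path from $v$.*

*Proof* The set $\Sigma$ is closed and contains $v$. For $m=0,1,\dots$, cover the compact set $\Sigma\cap\{m\le\|x\|\le m+1\}$ by finitely many open balls, centred in that set and of radius at most $1$, whose intersections with $C$ lie in $U$. These intersections form a cover $(B_j)$ of $\Sigma$ by convex sets, and each bounded set meets only finitely many of them.

Join two indices by an edge when the corresponding sets intersect. This graph is locally finite. Fix $j_0$ with $v\in B_{j_0}$, and let $V$ be the union of the $B_j$ over the connected component of $j_0$.

Suppose this component is finite, so that $V$ is bounded. A point of $\Sigma\cap\overline V$ lies in some $B_j$ that meets $V$, and hence lies in $V$. Thus $\Sigma\cap V$ is compact. Choose a continuous $\chi:C\to[0,1]$ equal to $1$ on $\Sigma\cap V$ and to $0$ outside $V$.

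The map $x\mapsto H(\chi(x),x)$ equals $v$ outside $V$, so it sends $C$ into a compact convex subset of $C$. By Brouwer's theorem it has a fixed point $x$, and $x\in\Sigma$. Moreover $x\in V$, since otherwise $x=v\in V$. Therefore $\chi(x)=1$ and $H(1,x)=x$, a contradiction.

The component is therefore infinite. By König's lemma it contains an infinite path of distinct indices $j_0,j_1,\dots$. Put $x_0=v$ and pick $x_k\in B_{j_{k-1}}\cap B_{j_k}$ for $k\ge1$. Then $[x_k,x_{k+1}]\subset B_{j_k}\subset U$. Each bounded set meets only finitely many of these segments, so together they form an escape path. □

The second lemma localizes Klee's device [12] of removing fixed points by pushing them along a ray.

**Lemma 2.2** *If a relatively open set $U\subset C$ contains an escape path $p$ from $w$, then there is a continuous map $y:C\to C$ without fixed points such that $y\equiv w$ on $C\setminus U$.*

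*Proof* The image of $p$ is closed. Take a continuous $\chi:C\to[0,1]$ equal to $1$ on this image and to $0$ outside $U$. Each set $\{t:\|p(t)\|\le r\}$ is bounded, so there is a continuous $m:[0,\infty)\to[0,\infty)$ with $m(\|p(t)\|)>t$ for all $t$. Define

$$y(x)=p\big(\chi(x)\,m(\|x\|)\big).$$

Suppose $y(x)=x$. Then $x=p(t)$ with $t=\chi(x)m(\|x\|)$. Hence $\chi(x)=1$ and $t=m(\|p(t)\|)>t$, which is impossible. □

### 2.2 Existence criteria for continuous maps

An *obstruction at $v$* is an escape path $p$ from $v$ that has a right derivative at $0$ and satisfies

$$\langle F(v),p'(0)\rangle<0,\qquad \langle F(p(t)),p(t)-v\rangle<0\quad\text{for all }t>0.$$

**Theorem 2.1** *For continuous $F$ and $v\in C$, the following are equivalent.*

(i) *$\mathrm{QVI}(F,K)$ is solvable for every admissible $K$ with $v\in\bigcap_{x\in C}K(x)$.*

(ii) *The same holds for all maps of the form $K(x)=[v,y(x)]$ with $y:C\to C$ continuous.*

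(iii) *There is no obstruction at $v$.*

*Proof* Given $\eta>0$, let $\varepsilon>0$ be so small that $\|F(x)-F(v)\|<\eta$ for $x\in C$ with $\|x-v\|<\varepsilon$. Put

$$T=\{x\in C:\|x-v\|<\varepsilon,\ \langle F(v),x-v\rangle<-\eta\|x-v\|\}.$$

This set is relatively open, $T\subset W(v)$, and $(v,x]\subset T$ for all $x\in T$.

(i)⇒(ii). Segments with continuously varying endpoints form an admissible map.

(ii)⇒(iii). Let $p$ be an obstruction, and choose $\eta$ with $\langle F(v),p'(0)\rangle<-\eta\|p'(0)\|$. Then $w=p(t_0)\in T$ for some small $t_0>0$. Apply Lemma 2.2 to $U=W(v)$ and the path $p(t_0+\cdot)$, and let $K(x)=[v,y(x)]$. We show that no $x\in K(x)$ is a solution.

If $x=v$, then $x\notin W(v)$. So $y(v)=w$, and $\langle F(v),w-v\rangle<0$ violates (1.1).

If $x\ne v$, then $x\in W(v)$, because otherwise $y(x)=w$ and $x\in(v,w]\subset W(v)$. Since $x\neq y(x)$, the vector $y(x)-x$ is a positive multiple of $x-v$. Thus $\langle F(x),y(x)-x\rangle<0$, and (1.1) fails again.

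(iii)⇒(i). Suppose that an admissible $K$ with common point $v$ gives no solution. Take $y$ from Lemma 1.1, let $H(t,x)=v+t(y(x)-v)$, and define $\Sigma$ as in Lemma 2.1. If $x\in\Sigma\setminus\{v\}$, then $x\in[v,y(x)]\subset K(x)$, and $x-v$ is a positive multiple of $y(x)-x$. By (1.4), $x\in W(v)$.

By (1.4) at $v$ and continuity, we can choose $\eta$ and then $\varepsilon$ so that, in addition,

$$\langle F(v),y(x)-x\rangle<-\eta\|y(x)-x\|\quad\text{for }x\in C,\ \|x-v\|<\varepsilon.$$

Every $x\in\Sigma$ with $0<\|x-v\|<\varepsilon$ then belongs to $T$. Hence $\Sigma$ lies in the relatively open set

$$U=\{x\in C:\|x-v\|<\varepsilon/2\}\ \cup\ T\ \cup\ \{x\in W(v):\|x-v\|>\varepsilon/2\}.$$

Lemma 2.1 gives an escape path from $v$ in $U$. Let $w$ be its last point at distance $\varepsilon/2$ from $v$. Then $w\in T$, and the rest of the path lies in $W(v)$. Replacing the part before $w$ by the segment $[v,w]$ produces an obstruction. □

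We now drop the common point. For $v\in C$ and a continuous function $\rho:C\to(0,\infty)$, let $U_\rho(v)$ be the set of all $x\in C$ such that

$$\|x-v\|<\rho(x),\quad\text{or}\quad x\in W(a)\text{ for some }a\in C\text{ with }\|a-v\|<\rho(x).$$

This set is relatively open. For $C=\mathbb R^n$, the second alternative reads

$$\langle F(x),x-v\rangle<\rho(x)\|F(x)\|.\tag{2.1}$$

**Theorem 2.2** *Let $F$ be continuous. Then $\mathrm{QVI}(F,K)$ is solvable for every admissible $K$ satisfying*

$$\operatorname{dist}(v,K(x))<\rho(x)\quad\text{for all }x\in C\tag{2.2}$$

*if and only if $U_\rho(v)$ contains no escape path from $v$.*

*Proof* Suppose that $K$ satisfies (2.2) and gives no solution. Take $y$ from Lemma 1.1 and put $a(x)=P_{K(x)}[v]$. Let $H(t,x)$ move affinely from $v$ to $a(x)$ for $t\in[0,\frac12]$, and from $a(x)$ to $y(x)$ for $t\in[\frac12,1]$.

Let $x\in\Sigma$. If $x\in[v,a(x)]$, then $\|x-v\|<\rho(x)$. Otherwise $x$ lies strictly between $a(x)$ and $y(x)$. In that case $x\in K(x)$, and (1.4) gives $x\in W(a(x))$. Thus $\Sigma\subset U_\rho(v)$, and Lemma 2.1 provides an escape path from $v$ in $U_\rho(v)$.

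Conversely, suppose that such a path exists. Lemma 2.2 gives a continuous map $y:C\to C$ without fixed points that equals $v$ outside $U_\rho(v)$. We claim that every $x_0\in C$ has a relative neighbourhood carrying a continuous $C$-valued map $a_0$, with $\|a_0(x)-v\|<\rho(x)$, of one of two types:

(I) $a_0(x)=x+\lambda(y(x)-x)$, with a constant $\lambda\in(0,1]$;

(II) $a_0$ is constant and $\langle F(x),x-a_0\rangle<0$ throughout the neighbourhood.

Indeed, if $x_0\notin U_\rho(v)$, use (I) with $\lambda=1$. If $\|x_0-v\|<\rho(x_0)$, use (I) with small $\lambda$. In the remaining case the definition of $U_\rho(v)$ supplies (II). All the inequalities are strict, so they persist near $x_0$.

Glue these maps by a locally finite partition of unity to get $a=\sum_j\mu_ja_j$. Then $K(x)=[a(x),y(x)]$ is admissible and satisfies (2.2).

Let $x\in K(x)$. Since $x\ne y(x)$, we have $x-a(x)=\kappa(y(x)-x)$ for some $\kappa\ge0$. Therefore

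$$\sum_{j\text{ of type II}}\mu_j(x)(x-a_j)=\Big(\kappa+\sum_{j\text{ of type I}}\mu_j(x)\lambda_j\Big)(y(x)-x).$$

Some weight of type II is positive, since otherwise the left side would vanish and the right side would not. The left side thus has a negative inner product with $F(x)$. It follows that $\langle F(x),y(x)-x\rangle<0$, so $x$ is not a solution. □

**Remark 2.1** Finite dimension is essential. For a continuous map $F$ on an infinite-dimensional Hilbert space, statement (i) of Theorem 2.1 holds only in the trivial case $F(v)=0$.

To see this, suppose $F(v)\ne0$. Take $w=v-tF(v)$ with $t>0$ so small that $(v,w]\subset W(v)$, and take a closed ball $B\subset W(v)$ centred at $w$. There is a continuous retraction $r$ of $B$ onto its boundary sphere [6]. Put $y(x)=w+x-r(x)$ on $B$ and $y(x)=w$ elsewhere. This map is continuous and has no fixed point. The proof of (ii)⇒(iii) shows that $K(x)=[v,y(x)]$ gives no solution.

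### 2.3 Pseudomonotone maps

Consider the following properties of $F$.

**(V)** $\mathrm{VI}(F,D)$ is solvable for every nonempty closed convex $D\subset C$.

**(Q)** $\mathrm{QVI}(F,K)$ is solvable for every admissible $K$ with $\bigcap_{x\in C}K(x)\ne\emptyset$.

**(B)** $\mathrm{QVI}(F,K)$ is solvable for every admissible $K$ with $\sup_{x\in C}\operatorname{dist}(0,K(x))<\infty$.

**(W)** $\bigcup_{a\in E}W(a)$ is bounded for every bounded $E\subset C$.

For $C=\mathbb R^n$, taking balls for $E$ shows that (W) is equivalent to

$$\frac{\langle F(x),x\rangle}{\|F(x)\|}\to+\infty\quad\text{as }\|x\|\to\infty\text{ with }F(x)\ne0.\tag{2.3}$$

Condition (2.3) is understood to hold if $\{F\ne0\}$ is bounded.

Under (W), the set $U_\rho(v)$ is bounded for every constant $\rho$. By Theorem 2.2, every continuous $F$ therefore satisfies

$$\text{(W)}\Rightarrow\text{(B)}\Rightarrow\text{(Q)}\Rightarrow\text{(V)}.\tag{2.4}$$

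**Theorem 2.3** *Let $F$ be continuous and pseudomonotone on $C$, and suppose that the relative boundary of $C$ contains no half-line. Then* (V), (Q), (B) *and* (W) *are equivalent. In particular, for $C=\mathbb R^n$ each of them is equivalent to* (2.3).

*Proof* By (2.4), it suffices to prove (V)⇒(W). These properties and pseudomonotonicity involve only inner products of values of $F$ with differences of points of $C$. After passing to the affine hull of $C$ and projecting $F$ onto its direction space, we may assume that $\operatorname{int}C\ne\emptyset$.

Suppose that (V) holds and (W) fails. Then there are $a_k\to a$ in $C$ and $x_k\in W(a_k)$ with $\|x_k\|\to\infty$. In particular $F(x_k)\ne0$. Along a subsequence,

$$e_k:=\frac{F(x_k)}{\|F(x_k)\|}\to e,\qquad \frac{x_k}{\|x_k\|}\to d.$$

The unit vector $d$ is a recession direction of $C$.

*Step 1: a limiting hyperplane.* Let $z_0$ solve $\mathrm{VI}(F,C)$. Pseudomonotonicity and the relation $x_k\in W(a_k)$ give

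$$\langle e_k,z_0\rangle\le\langle e_k,x_k\rangle<\langle e_k,a_k\rangle.$$

We may thus assume that $\langle e_k,x_k\rangle$ converges to a finite number $c\le\langle e,a\rangle$. Dividing by $\|x_k\|$ shows that $\langle e,d\rangle=0$.

If $\langle e,\cdot\rangle\le c$ held on $C$, the half-line $a+\mathbb R_+d\subset C$ would lie in a supporting hyperplane of $C$, contrary to the hypothesis. So there are $w\in\operatorname{int}C$ and $c'$ with $c<c'<\langle e,w\rangle$. Put

$$M=\{y\in C:\langle e,y\rangle\ge c'\}.$$

Then $w\in\operatorname{int}M$, and $d$ is a recession direction of $M$.

*Step 2: the map $F$ on $M$.* Let $y\in M$. We have $\langle e_k,y-x_k\rangle\to\langle e,y\rangle-c>0$. By (1.3), $\langle F(y),y-x_k\rangle>0$ for large $k$. Consequently

$$F(y)\ne0\quad\text{and}\quad\langle F(y),d\rangle\le0\qquad\text{for all }y\in M.\tag{2.5}$$

Let $z$ solve $\mathrm{VI}(F,M)$. Since $z+d\in M$ and $w\in\operatorname{int}M$, (2.5) yields

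$$\langle F(z),d\rangle=0,\qquad\langle F(z),w-z\rangle>0.\tag{2.6}$$

In particular, $d$ and $w-z$ are linearly independent.

*Step 3: an unsolvable problem.* The planar set

$$D=\{z+\lambda(w-z)+td:\ 0<\lambda\le1,\ t\ge1/\lambda\}$$

is closed, convex and contained in $M$. By (V), $\mathrm{VI}(F,D)$ has a solution $y=z+\lambda(w-z)+td$.

Testing with $y+d\in D$ and using (2.5), we get $\langle F(y),d\rangle=0$. Testing with $z+\frac\lambda2(w-z)+2td\in D$ then gives $\langle F(y),w-z\rangle\le0$. Hence $\langle F(y),y-z\rangle\le0$. On the other hand, (2.6) gives

$$\langle F(z),y-z\rangle=\lambda\langle F(z),w-z\rangle>0.$$

This contradicts (1.3). □

The hypothesis on $C$ cannot be weakened.

**Theorem 2.4** *If the relative boundary of $C$ contains a half-line, then there is a $C^\infty$ map, monotone on $C$, that satisfies* (V) *but not* (Q).

*Proof* We work in the affine hull of $C$. A hyperplane that supports $C$ at a point of the half-line other than its endpoint contains the whole half-line. So there are Euclidean coordinates $x=(\xi,s)$, with $s\in\mathbb R$, in which $C\subset\{s\ge0\}$, $C\not\subset\{s=0\}$, and the half-line is $\{(td,0):t\ge0\}$ with $\|d\|=1$. Define

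$$G(\xi)=\sqrt{1+\|\xi\|^2},\qquad F(\xi,s)=\big(s\nabla G(\xi),\ s-G(\xi)\big).$$

The symmetric part of the Jacobian of $F$ is $\operatorname{diag}(s\nabla^2G,1)$. Since $G$ is convex, $F$ is monotone on $C$.

Let $D\subset C$ be nonempty, closed and convex. If $D\subset\{s=0\}$, then $F$ is normal to this hyperplane at every point of $D$, so every point of $D$ is a solution. Otherwise $D$ contains a point $b=(\beta,\sigma)$ with $\sigma>0$. The inequality $\langle\nabla G(\xi),\xi-\beta\rangle\ge G(\xi)-G(\beta)$ gives

$$\langle F(x),x-b\rangle\ge\sigma G(\xi)+s\big(s-\sigma-G(\beta)\big)\qquad\text{for }x\in C.$$

The right side tends to $+\infty$ with $\|x\|$, so $W(b)$ is bounded. By Theorem 2.1 with $K\equiv D$, $\mathrm{VI}(F,D)$ is solvable. This proves (V).

Now let $v=(d,0)$. A direct computation gives

$$\langle F(x),x-v\rangle=s\left(s-\frac{1+\langle\xi,d\rangle}{G(\xi)}\right).\tag{2.7}$$

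Choose $w\in C$ with positive last coordinate and $\|w-v\|\le\frac12$. Consider the path that follows $[v,w]$ and then the half-line $w+\mathbb R_+(d,0)\subset C$. Its points other than $v$ satisfy $0<s\le\frac12$ and $\xi=(1+t)d+u$, with $t\ge0$ and $\|u\|\le\frac12$. At these points

$$\frac{1+\langle\xi,d\rangle}{G(\xi)}\ge\frac{t+3/2}{t+5/2}\ge\frac35,$$

so (2.7) is negative. Also $F(v)=(0,-\sqrt2)$, whence $\langle F(v),w-v\rangle<0$. The path is an obstruction at $v$, and (Q) fails by Theorem 2.1. □

For strictly pseudomonotone maps the shape of $C$ plays no role, and one-dimensional tests suffice.

**Proposition 2.1** *Let $F$ be continuous and strictly pseudomonotone on $C$. Then each of* (V), (Q), (B), (W) *is equivalent to the solvability of $\mathrm{VI}(F,D)$ for all closed half-lines $D\subset C$.*

*Proof* In view of (2.4), it suffices to find a half-line without a solution when (W) fails. Take $a_k\to a$ and $x_k\in W(a_k)$ with $\|x_k\|\to\infty$ and $d_k=(x_k-a_k)/\|x_k-a_k\|\to d$.

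Fix $t\ge0$. For large $k$ the point $a_k+td_k$ lies in $[a_k,x_k)$, and (1.3) gives $\langle F(a_k+td_k),d_k\rangle<0$. In the limit, $\langle F(\cdot),d\rangle\le0$ on $D=a+\mathbb R_+d\subset C$.

A solution $z$ of $\mathrm{VI}(F,D)$ would satisfy $\langle F(z),d\rangle\ge0$. Strict pseudomonotonicity would then give $\langle F(z+d),d\rangle>0$, a contradiction. □

We can now say how far the common point assumption of [13,15] can be relaxed.

**Corollary 2.1** *Let $F$ be continuous and strongly pseudomonotone on $C$ with modulus $\gamma$, and let $K$ be admissible. Then $\mathrm{QVI}(F,K)$ is solvable in each of the following cases:*

(a) *$\operatorname{dist}(0,K(x))$ is bounded on $C$;*

(b) *$F$ is $L$-Lipschitz and $\operatorname{dist}(0,K(x))\le c+\theta\|x\|$ on $C$, where $c\ge0$ and $0\le\theta<\gamma/L$.*

*Both bounds are optimal already for $C=\mathbb R^2$. For every continuous $\rho>0$ with $\rho(x)\to\infty$ as $\|x\|\to\infty$, some $C^\infty$ strongly monotone $F$ and some admissible $K$ with $\operatorname{dist}(0,K(x))<\rho(x)$ give an unsolvable problem. For all $0<\gamma\le L$, assertion* (b) *fails with $\theta=\gamma/L$.*

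*Proof* (a) If $x\in W(a)$, then $\gamma\|x-a\|^2\le\langle F(a),a-x\rangle$. Hence $\|x-a\|\le\|F(a)\|/\gamma$. This gives (W), and (2.4) applies.

(b) Let $v$ solve $\mathrm{VI}(F,C)$; such a point exists by (a). Then (2.2) holds with $\rho(x)=c'+\theta\|x-v\|$ for a suitable $c'>0$.

Let $x\in U_\rho(v)$ and $r=\|x-v\|$. There is $a\in C$, possibly $a=x$, with $\|a-v\|<\rho(x)$ and $\langle F(x),x-a\rangle\le0$. Therefore

$$\gamma r^2\le\langle F(x),x-v\rangle\le\langle F(x),a-v\rangle\le(\|F(v)\|+Lr)(c'+\theta r).$$

Since $\theta L<\gamma$, the set $U_\rho(v)$ is bounded, and Theorem 2.2 applies.

For the optimality of (a), put $\rho_0=\min\rho>0$. Choose a continuous increasing $g:[0,\infty)\to(0,\infty)$ such that $\rho(x)\ge\rho_0+t$ whenever $\|x\|\ge g(t)$. Choose $\psi\in C^\infty(\mathbb R)$ with $\psi'\ge1$ everywhere and $\psi(t)>g(t)^2/\rho_0$ for $t\ge0$. The map $F(x)=(x_1,\psi(x_2))$ is strongly monotone.

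Consider the escape path that runs straight from $0$ to $(g(0),0)$ and then follows $(g(t),t)$. At each of its points $x=(x_1,t)$,

$$\langle F(x),x\rangle=x_1^2+t\psi(t)<(\rho_0+t)\psi(t)\le\rho(x)\|F(x)\|.$$

By (2.1) the path lies in $U_\rho(0)$, so Theorem 2.2 provides the required $K$.

The optimality of (b) is shown in Example 2.2. □

Case (a) contains Theorem 1.1 and needs no Lipschitz continuity. Condition (1.2) implies the bound in (b) with $\theta=\ell$. Thus (b) also gives existence under (1.2) whenever $\ell<\gamma/L$, which is the range obtained in [14] for strongly monotone maps.

### 2.4 Examples

Below, $J$ denotes the rotation of $\mathbb R^2$ by a right angle.

**Example 2.1** Return to Example 1.1. If $x\notin A$ and $P_A[x]=(t,t^2)$, then $F(x)$ is a positive multiple of $(2t,-1)$. Hence

$$\frac{\langle F(x),x\rangle}{\|F(x)\|}=\frac{t^2}{\sqrt{1+4t^2}}+\operatorname{dist}(x,A).$$

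A bound on the right side bounds both $t$ and $\operatorname{dist}(x,A)$, and therefore $x$. So (2.3) holds. Since $\operatorname{dist}(0,K(x))=1$, the problem is solvable for every $u$.

**Example 2.2** On $C=\mathbb R^n$, let $F(x)=h(x)(Qx+q)$ with $h$ continuous and positive and $Q$ positive definite, as in [15, Example 2.3]. Put

$$\theta(Q)=\min_{u\ne0}\frac{\langle Qu,u\rangle}{\|Qu\|\,\|u\|}.$$

For $\theta\ge0$, the following are equivalent: $\theta<\theta(Q)$; and $\mathrm{QVI}(F,K)$ is solvable for every admissible $K$ that satisfies $\operatorname{dist}(0,K(x))\le c+\theta\|x\|$ for some $c$.

To see this, take $v=-Q^{-1}q$ and $\rho(x)=c'+\theta\|x-v\|$ with $c'>0$. By (2.1), $U_\rho(v)$ is bounded if $\theta<\theta(Q)$. If $\theta\ge\theta(Q)$, it contains the half-line from $v$ in a minimizing direction $u$. The claim follows from Theorem 2.2.

For $Q=\operatorname{diag}(1,2)$, the matrix of [15, Example 1.1], the Kantorovich inequality gives $\theta(Q)=2\sqrt2/3$. For $h\equiv1$ and $Q=\gamma I+\sqrt{L^2-\gamma^2}\,J$, the map $F$ is $\gamma$-strongly monotone and $L$-Lipschitz, and $\theta(Q)=\gamma/L$. This completes the proof of Corollary 2.1.

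**Example 2.3** Without pseudomonotonicity, (V), (Q) and (B) are distinct even on $C=\mathbb R^2$. Put

$$\sigma(r)=r(\cos r,\sin r),\qquad\delta(x)=\|x-\sigma(\|x\|)\|.$$

*The map $F_1(x)=(\delta(x)-1)x$ satisfies* (V) *but not* (Q). Let $D$ be nonempty, closed and convex. If $\delta=1$ at some point of $D$, that point is a solution. If $\delta>1$ on $D$, then $P_D[0]$ is a solution. If $\delta<1$ on $D$, then $D$ is compact, because $\delta$ is unbounded on every half-line, and again a solution exists. On the other hand, $t\mapsto\sigma(1+t)$ is an obstruction at $\sigma(1)$, since $F_1(x)=-x$ along this path.

*The map $F_2(x)=Jx+\delta(x)x$ satisfies* (Q) *but not* (B). There is no obstruction at $0$, because $F_2(0)=0$. For $v\ne0$,

$$\langle F_2(x),x-v\rangle=\delta(x)\langle x,x-v\rangle+\langle x,Jv\rangle.$$

Choose a large $r$ such that $\sigma(r)$ is a positive multiple of $Jv$, and let $\|x\|=r$. If $\langle x,Jv\rangle\ge0$, both terms are nonnegative. Otherwise $\delta(x)\ge r$, and the sum is at least $r^2(r-\|v\|)-r\|v\|>0$. So $W(v)$ misses a circle enclosing $v$, and (Q) holds by Theorem 2.1.

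However, $F_2(x)=Jx$ along $\sigma$. By (2.1), $\sigma$ is an escape path in $U_\rho(0)$ for every continuous $\rho>0$. For this map, an arbitrarily small relaxation of the common point assumption allows unsolvable problems.

**Example 2.4** Condition (iii) of Theorem 2.1 can hold although $W(v)$ meets the boundary of every bounded open neighbourhood of $v$. In $\mathbb R^2$, let $b=(4,0)$ and $g(x)=\langle x-b,x\rangle$. Let $R=\bigcup_{k\ge1}I_k\times(0,k)$, where the $I_k$ are disjoint nonempty open subintervals of $(1,3)$. Define

$$f(x)=\min\{g(x),\ \operatorname{dist}(x,R)-\operatorname{dist}(x,\mathbb R^2\setminus R)\},$$

$$F(x)=x-b+\frac{f(x)-g(x)}{\|x\|^2}\,x.$$

Since $f=g$ near $0$, the map $F$ extends continuously to $0$, and $\langle F(x),x\rangle=f(x)$. Thus $W(0)$ is the union of $R$ and the open disc with diameter $[0,b]$.

This set is connected and unbounded and has $0$ in its closure. It therefore meets the boundary of every bounded open neighbourhood of $0$. Yet its part in $\{x_2\le2\}$ is bounded, and so is each component of its part in $\{x_2>2\}$. Hence there is no obstruction at $0$, and $\mathrm{QVI}(F,K)$ is solvable for every admissible $K$ with common point $0$.
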